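# Inference on Counterfactual Distributions with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition and policy studies often estimate a counterfactual distribution by fitting quantile regressions in one population and averaging the fit over the covariates of another. Chernozhukov, Fernández-Val and Melly (2013) proved a functional central limit theorem and bootstrap validity for this estimator, with a fixed number $p$ of regressors and trimmed tails. We show that both conclusions hold on the whole real line, without trimming, when $p$ is as large as $\sqrt n$ divided by a power of $\log n$. We assume neither sparsity nor a bound on the ratio of the covariate densities. No method can raise the exponent $1/2$. Up to logarithmic factors, the minimax error in our model is $n^{-1/2}+p/n$, and the plug-in estimator attains it.

The main tool is a martingale representation of the quantile regression process. Up to logarithms its remainder is $p/n$, compared with $(p/n)^{3/4}$ in the Bahadur representation.

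## 1. Introduction

Many questions in empirical economics concern a distribution that is never observed. One example is the distribution of wages that women would earn if they were paid like comparable men. Another is the distribution of an outcome after a policy has shifted its determinants. Following Machado and Mata (2005), it is common to fit quantile regressions (QR) at all levels in one population and to average the fitted conditional distribution over the covariates of another. Such comparisons are more convincing when they control for many characteristics, so the number of regressors $p$ is often large.

Chernozhukov, Fernández-Val and Melly (2013, CFM hereafter) supplied the inference theory for this practice. Their Theorem 4.1 gives a functional central limit theorem for counterfactual distributions and quantiles, and their Theorem 4.2 justifies the bootstrap. Both assume that the estimated conditional distribution obeys a root-$n$ functional central limit theorem uniformly in the covariates (their Condition D). Their Theorem 5.1 verifies this for QR with fixed $p$, compactly supported covariates and trimmed tails. Condition D is unavailable when $p$ grows, since the error at a typical covariate value is then of order $\sqrt{p/n}$.

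This paper determines, up to logarithms, how many regressors these conclusions can tolerate. There are two sets of results. The first shows that the untrimmed QR estimator is asymptotically linear, uniformly over the real line, with remainder
$$
p/n+p^{1/4}n^{-3/4}
$$
times a power of $\log n$. The Gaussian approximation and the bootstrap therefore remain valid when $p(\log n)^a=o(\sqrt n)$, for an absolute constant $a$. Covariates may be discrete, continuous or unbounded, and the outcome need not have any moments. The second result shows that every estimator has worst-case error at least of order $p/(n\log n)$. Root-$n$ estimation is thus impossible once $p$ is much larger than $\sqrt n\log n$.

The difficulty lies in the nonlinearity of the estimator. The fitted probability of $\{Y\le y\}$ at $x$ is essentially the level at which $u\mapsto x'\widehat\beta(u)$ first exceeds $y$. It evaluates the coefficient process in a direction of length $\sqrt p$, at a random level that is about $\sqrt{p/n}$ away from the true one. The resulting fluctuation is of order $(p/n)^{3/4}$, which is negligible only if $p^3=o(n)$. Approximations to fixed linear functionals of $\widehat\beta$ do not address this term. We show that it cancels when averaged over $x$. The reason is that a regression quantile does not change when the outcomes above it are moved, as long as they stay above it. This makes the first passage level a stopping time for a martingale that closely tracks $\widehat\beta$.

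The closest work on the QR process with many regressors is Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019); see also Chao, Volgushev and Cheng (2017). Their uniform linearization requires $p^3\sup_x\|x\|^2=o(n^{1-\epsilon})$, hence at least $p^4=o(n)$, and they treat linear functionals on compact sets of levels. Jacobson, Ham and Sherwood (2026) use a condition of the same form. At a single level, normality of linear contrasts is known when $p^3/n\to0$ up to logarithms (Welsh, 1989, He and Shao, 2000, Pan and Zhou, 2021), and when $p^{8/3}/n\to0$ for a smoothed estimator (He, Pan, Tan and Zhou, 2023). Tail regression quantiles with fixed $p$ are studied by Chernozhukov (2005). The boundary $p\asymp\sqrt n$ is familiar from residual empirical processes in location models (Portnoy, 1986, Mammen, 1996) and from two-step estimators with a least squares first step (Cattaneo, Jansson and Ma, 2019).

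A different route to counterfactual analysis with many controls uses debiased scores (Belloni, Chernozhukov, Fernández-Val and Hansen, 2017, Escanciano and Gazzei, 2026). It allows more general first steps, but it needs a propensity score or density ratio that can be estimated well. Here the counterfactual covariate distribution need not even be absolutely continuous with respect to the original one.

Several of our tools have earlier sources. Martingales indexed by the quantile level appear in censored QR (Peng and Huang, 2008). Lemma B.3 is a version of optional sampling at stopping sets (Kurtz, 1980, Zuyev, 1999). Approximate monotonicity of regression quantiles was studied for fixed $p$ by Neocleous and Portnoy (2008). The lower bound hides an oscillation under Gaussian noise, as in deconvolution (Carroll and Hall, 1988).

Section 2 describes the setting and Section 3 the methods. Section 4 states the inference results, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Appendix.

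## 2. The Setting for Counterfactual Analysis with Many Regressors

### 2.1. Counterfactual distributions

Populations are indexed by a fixed finite set $\mathcal K$. Population $k$ has regressors $X_k\in\mathbb R^p$ with support $\mathcal X_k$. The vector $X_k$ includes the constant and any transformations of the covariates. For $j\in\mathcal J\subseteq\mathcal K$ we also observe an outcome $Y_j$, with conditional distribution function $F_j(y|x)$. The objects of interest are
$$
F_{jk}(y)=\int F_j(y|x)\,dF_{X_k}(x),\qquad Q_{jk}(\tau)=\inf\{y:F_{jk}(y)\ge\tau\}.
$$
CFM write these as $F_{Y\langle j|k\rangle}$ and $Q_{Y\langle j|k\rangle}$. Distribution and quantile effects are differences of such functions. Our results hold jointly in $(j,k)$, so they cover these effects.

### 2.2. Sampling

For $k$ in a set $\mathcal K_0\supseteq\mathcal J$ we observe mutually independent i.i.d. samples of sizes $n_k$. Any other sample is a transformation sample, obtained by applying a known measurable map to each covariate vector of one sample in $\mathcal K_0$. The dimension $p$ and all distributions may depend on a sample size index $n$.

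## 3. Estimation and Inference Methods

### 3.1. Estimation

Given weights $w_{ki}\ge0$ with $\sum_iw_{ki}=n_k$, let $\widehat\beta_j^w(u)$ be any measurable selection of regression quantiles (Koenker and Bassett, 1978):
$$
\widehat\beta_j^w(u)\in\arg\min_b\sum_{i=1}^{n_j}w_{ji}\,[u-1\{Y_{ji}\le X_{ji}'b\}]\,[Y_{ji}-X_{ji}'b].\tag{3.1}
$$
Define
$$
\widehat F_{jk}^w(y)=\frac1{n_k}\sum_{i=1}^{n_k}w_{ki}\int_0^1 1\{X_{ki}'\widehat\beta_j^w(u)\le y\}\,du.\tag{3.2}
$$
The estimator $\widehat F_{jk}$ uses unit weights. It is a proper distribution function and has no tuning parameter. Its left inverse is $\widehat Q_{jk}$.

### 3.2. Inference

**Algorithm 1** (Simultaneous band on the real line). *(i) Draw weights as in Condition EB below. (ii) Compute (3.2) with these weights, and call the result $\widehat F^*_{jk}$ and its left inverse $\widehat Q^*_{jk}$. (iii) Let $\widehat t_{1-\alpha}$ be the $(1-\alpha)$-quantile, given the data, of $\sup_y|\widehat F_{jk}^*(y)-\widehat F_{jk}(y)|$. (iv) Report the band $\widehat F_{jk}\pm\widehat t_{1-\alpha}$.*

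## 4. Inference Theory for Counterfactual Analysis with Many Regressors

### 4.1. Limit theory

The constant $K\ge2$ below does not depend on $n$.

**Condition S.** *The samples are as in Section 2.2. For all $j\in\mathcal J$, $k\in\mathcal K$ and unit vectors $e$: (a) $n/K\le n_k\le Kn$ and $p\le n^{1-1/K}$; (b) $\mathcal X_k\subseteq\mathcal X_j$; (c) $E\exp\{(e'X_k)^2/K^2\}\le2$ and $E(e'X_j)^2\ge1/K$.*

**Condition QR.** *For $j\in\mathcal J$, $x\in\mathcal X_j$ and $u\in(0,1)$, the conditional $u$-quantile of $Y_j$ is $x'\beta_j(u)$. The function $\beta_j$ has a locally Lipschitz derivative, $q_j(u):=E[X_j]'\dot\beta_j(u)>0$, and*
$$
K^{-1}\le\frac{x'\dot\beta_j(u)}{q_j(u)}\le K,\qquad u(1-u)\,|x'\ddot\beta_j(u)|\le K\,x'\dot\beta_j(u)\quad\text{for a.e. }u.
$$

The first inequality bounds the heteroskedasticity. The second is the condition of Csörgő and Révész (1978) from the one-sample problem. Both hold if $Y=X'\gamma+(X'\sigma)\epsilon$, where $X'\sigma$ is bounded above and away from zero, and $\epsilon$ is independent of $X$ with a normal, logistic, exponential, uniform, Student or Pareto law. The size and sparsity of $\gamma$ are unrestricted.

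We can write $Y_j=X_j'\beta_j(U_j)$, with $U_j$ uniform on $(0,1)$ and independent of $X_j$. Define
$$
\phi_j(u,x)=\frac{q_j(u)}{x'\dot\beta_j(u)},\qquad J_j(u)=E[\phi_j(u,X_j)X_jX_j'],
$$
$$
\psi_j(u,x,t)=\phi_j(u,x)\,(1\{t\le u\}-u)\,J_j(u)^{-1}x,
$$
with $\psi_j=0$ for $u\in\{0,1\}$. Let
$$
\eta_{jk,y}(t)=\int\psi_j(F_j(y|x),x,t)\,dF_{X_k}(x),
$$
$$
\Lambda^w_{jk}(y)=\frac1{n_j}\sum_iw_{ji}X_{ji}'\eta_{jk,y}(U_{ji})+\frac1{n_k}\sum_iw_{ki}\{F_j(y|X_{ki})-F_{jk}(y)\}.
$$
With unit weights we write $\Lambda_{jk}$. This is the linear term in CFM's Theorem 5.1. Let $(\bar Z_{jk})$ be the centered Gaussian process with the same joint covariance as $(\sqrt n\Lambda_{jk})$.

Since this covariance changes with $n$, we write $V_n\approx\bar V_n$ if $\sup_H|EH(V_n)-EH(\bar V_n)|\to0$. The supremum is over functions bounded by one and 1-Lipschitz in the supremum norm. When the law of $\bar V_n$ is fixed, this is weak convergence.

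**Theorem 4.1** (Uniform limit theory with many regressors). *There is an absolute constant $a$ such that the following holds under Conditions S and QR.*

*(1) We have $\sup_y|\Lambda_{jk}(y)|=O_{\mathbb P}(n^{-1/2})$ and, with probability tending to one,*
$$
\sup_{y\in\mathbb R}|\widehat F_{jk}(y)-F_{jk}(y)-\Lambda_{jk}(y)|\le(\log n)^a\Big(\frac pn+\frac{p^{1/4}}{n^{3/4}}\Big).
$$

*(2) If $p(\log n)^a=o(\sqrt n)$, then $\sqrt n(\widehat F_{jk}-F_{jk})\approx\bar Z_{jk}$ in $\ell^\infty(\mathbb R)$, jointly in $(j,k)$.*

*(3) Suppose in addition that $\mathcal T\subset(0,1)$ is compact and that, for a fixed $\epsilon>0$, $F_{jk}$ has a density $f_{jk}\ge\epsilon$ on the $\epsilon$-enlargement of $Q_{jk}(\mathcal T)$, with a modulus of continuity there that does not depend on $n$. Then, in $\ell^\infty(\mathcal T)$ and jointly in $(j,k)$,*
$$
\sqrt n(\widehat Q_{jk}-Q_{jk})\approx-\bar Z_{jk}(Q_{jk})/f_{jk}(Q_{jk}).
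$$

Parts (2) and (3) are the conclusions of CFM's Theorem 4.1. They hold here although the conditional distribution converges more slowly than $n^{-1/2}$ and nothing is trimmed. The theorem applies to every sequence of models, so it is uniform over the models that satisfy the conditions with a given $K$.

### 4.2. Validity of resampling

**Condition EB.** *The weights are independent of the data and across $k\in\mathcal K_0$. A transformation sample uses the weights of its original sample. Each weight vector is either multinomial with $n_k$ trials and equal probabilities, or a vector of i.i.d. variables divided by their average. In the second case the variables are nonnegative, with a fixed law that has mean one, variance one and a finite exponential moment.*

We write $\approx_{\mathbb P}$ when $\approx$ holds conditionally on the data, in probability.

**Theorem 4.2** (Bootstrap validity with many regressors). *Under Condition EB and the hypotheses of Theorem 4.1(2), $\sqrt n(\widehat F^*_{jk}-\widehat F_{jk})\approx_{\mathbb P}\bar Z_{jk}$ in $\ell^\infty(\mathbb R)$. Under those of Theorem 4.1(3), also $\sqrt n(\widehat Q^*_{jk}-\widehat Q_{jk})\approx_{\mathbb P}-\bar Z_{jk}(Q_{jk})/f_{jk}(Q_{jk})$ in $\ell^\infty(\mathcal T)$. Both statements hold jointly in $(j,k)$.*

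Resampling therefore places no further restriction on $p$.

**Corollary 4.1** (Coverage). *Under Condition EB and the hypotheses of Theorem 4.1(2), suppose that $\liminf_n\sup_y\operatorname{Var}\bar Z_{jk}(y)>0$. Then the band of Algorithm 1 covers $F_{jk}$ on all of $\mathbb R$ with probability tending to $1-\alpha$.*

If the linear model is credible only away from the tails, the results carry over to CFM's trimmed estimator. That estimator replaces $\int_0^1$ in (3.2) by $\varepsilon+\int_\varepsilon^{1-\varepsilon}$.

**Corollary 4.2** (Unrestricted tails). *Fix $\varepsilon\in(0,1/4)$ and impose Condition QR only for $u\in[\varepsilon/2,1-\varepsilon/2]$. Suppose that $2\varepsilon\le F_j(y|x)\le1-2\varepsilon$ for all $y\in\mathcal Y$, $x\in\mathcal X_k$ and $(j,k)$. Then Theorem 4.1(2) and its counterpart in Theorem 4.2 hold in $\ell^\infty(\mathcal Y)$ for the trimmed estimator.*

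**Remark 4.1.** Our theorems concern the QR estimator, while CFM's Theorem 4.1 applies to any first step that satisfies their Condition D. We also ask for more regularity than their Theorem 5.1, which needs only a bounded, uniformly continuous density and a nonsingular Jacobian. Condition QR makes the conditional density positive and locally Lipschitz inside its support. We have not optimized the exponent $a$.

## 5. Limits to Counterfactual Analysis with Many Regressors

One might hope to remove the term $p/n$ by a bias correction. This is impossible in our model. Let $\mathcal P_n$ contain all models that satisfy Conditions S and QR with given $K$ and $p$, with $\mathcal J=\{0\}$, $\mathcal K=\{0,1\}$ and $n_0=n_1=n$.

**Theorem 5.1** (Minimax lower bound). *If $K$ exceeds an absolute constant, there is $c>0$ such that, for every sequence $p\le n^{1-1/K}$,*
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\Big\{|T-F_{01}(0)|\ge c\Big(\frac1{\sqrt n}+\frac p{n\log n}\Big)\Big\}\ge\frac14,
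$$
*where the infimum is over all estimators.*

Together with Theorem 4.1(1), this identifies the minimax rate as $n^{-1/2}+p/n$ up to logarithms, both at a point and uniformly. The least favorable models are location models with Gaussian covariates, and the policy sets every covariate to its mean. The bound is a worst-case statement, so special designs may allow more regressors.

## 6. Conclusion and directions for future work

The usual QR estimator of a counterfactual distribution supports simultaneous inference on the whole real line with nearly $\sqrt n$ regressors. No estimator can handle substantially more under the same conditions. The logarithmic gap between the two bounds remains open. It would also be useful to know how far bias correction can go when $\beta_j$ has more than two derivatives, and to treat local bases such as splines, which do not satisfy Condition S(c) uniformly in $p$.

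## Appendix A. Notation

Put $L=\log n$, and take $n$ large throughout. Constants $C,c>0$ depend only on the constants in the conditions. We write $A\preceq B$, or $A=O_L(B)$, if $\|A\|\le CL^aB$ for some absolute $a$. Norms are Euclidean or operator norms. Let
$$
N=\lceil n/p\rceil,\qquad h=1/N\asymp p/n,\qquad u_l=lh,\qquad s(u)=u(1-u).
$$

In Appendices B–D we fix $(j,k)$ and drop these indices. The weights there are nonrandom and at most $L^2$. Sample $j$ is $(X_i,U_i,Y_i)$, with law $P$ and weighted empirical measure $\mathbb P_n$. The law of $X_k$ is $\mu$, and its weighted empirical measure is $\widehat\mu$. The *design points* are the covariate vectors of the two samples, counted with multiplicity, and $\sum_x$ runs over them. The $U_i$ are independent of all design points.

"With high probability" (w.h.p.) means with probability tending to one, uniformly over models and weights. A *dyadic block* is a set of integers $[i2^r,(i+1)2^r)$. Any finite interval of integers is a disjoint union of dyadic blocks, with at most two of each length. VW stands for van der Vaart and Wellner (1996).

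## Appendix B. Tools

**Lemma B.1** (Design bounds). *W.h.p. the following hold simultaneously for all choices of the coefficients and vectors involved.*

*(a) If $|\alpha_x|\le1$ and $\sum_x|\alpha_x|\le r$, then $\|\sum_x|\alpha_x|xx'\|+\|\sum_x\alpha_xx\|\preceq p+r$. In particular, $\|x\|^2\preceq p$ for every design point.*

*(b) For any family of at most $CN$ vectors $e$ of norm at most one, $\sum_x\max_e(x'e)^2\preceq n$.*

*(c) If $\|e\|=1$ and $z\ge C\sqrt L$, at most $Cp/z^2$ design points have $|x'e|>z$.*

*Proof.* For a unit vector $e$ and a fixed subset $S$ of one sample, Condition S(c) gives $\mathbb P\{\sum_S(x'e)^2>K^2t\}\le2^{|S|}e^{-t}$. Take $t=2p+4|S|L$, and use a union bound over $S$ and over a $1/2$-net of the sphere with at most $5^p$ points. W.h.p., every set $S$ of design points then satisfies
$$
\Big\|\sum_{x\in S}xx'\Big\|\le C(p+|S|L).\tag{B.1}
$$
In (a), $\sum_x|\alpha_x|(x'e)^2$ is at most the sum of the $\lceil r\rceil$ largest values of $(x'e)^2$. This gives the matrix bound, and Cauchy–Schwarz gives the vector bound. For (b), group the points by the maximizing $e$, apply (B.1) to each group, and use $Np\le2n$. For (c), the set $S$ in question satisfies $|S|z^2\le C(p+|S|L)$. ∎

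Call a function $f(X,Y)$ *simple* if $|f|\le8$ and, for each $t>0$, each of the sets $\{f>t\}$ and $\{f<-t\}$ is a Boolean combination of at most three half-spaces of $\mathbb R^{p+1}$.

**Lemma B.2** (Empirical process bound). *W.h.p., $(\mathbb P_n-P)Xf\preceq\sqrt{hPf^2}+h$ for all simple $f$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For $m$ i.i.d. observations and a class of sets with shatter function $\mathbb S$, they imply that, with probability at least $1-\epsilon$, every set $A$ in the class satisfies
$$
\Big|\sum_{i\le m}(1_A(X_i,Y_i)-PA)\Big|\le C(\sqrt{m\,t\,PA}+t),\qquad t=\log(8\,\mathbb S(2m)/\epsilon).
$$
For Boolean combinations of four half-spaces and $\epsilon=n^{-2}$, we have $t\le CpL$. Apply this to each of the at most $n_j$ subsamples $\{i:w_i>z\}$ and integrate over $z\in[0,L^2]$. W.h.p., $(\mathbb P_n-P)A\preceq\sqrt{hPA}+h$ for all such sets.

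Let $\|e\|=1$. The part of $e'X$ that exceeds $L$ in absolute value contributes $O_L(h)$, by Lemma B.1(a),(c) and Condition S(c). The product of $f$ and the remaining part is an integral, over $(z,t)\in(0,L)\times(0,8)$, of a signed sum of the four indicators $1\{\pm e'X>z,\ \pm f>t\}$. The claim follows because Chebyshev's inequality gives
$$
\int_0^8P(|f|>t)^{1/2}dt\le n^{-1}+(Pf^2)^{1/2}\log(8n).\qquad∎
$$

The next lemma concerns a vector $U=(U_i)$ of independent uniform variables on $(0,1)$. Given $m=(m_i)$ with entries in $[0,1]$, write $\tilde U\sim_mU$ if, for every $i$, either $\tilde U_i=U_i\le m_i$ or both $\tilde U_i$ and $U_i$ exceed $m_i$.

Now let $m=m(U)$ be Borel. A Borel function $H$ is *determined at $m$* if $\tilde U\sim_{m(U)}U$ implies $H(\tilde U)=H(U)$. We call $m$ a *stopping vector* if it is determined at itself. A function determined at $m$ is determined at every $\tilde m\ge m$. Hence coordinatewise maxima of stopping vectors are stopping vectors. Constants are also stopping vectors.

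**Lemma B.3** (Exponential inequality along stopping vectors). *Let $m^0\le\dots\le m^r$ be stopping vectors and let*
$$
g_i(t)=\sum_{l<r}g_i^l(t)\,1\{m_i^l<t\le m_i^{l+1}\}.
$$
*Suppose that $g^l_i(t)$ is Borel in $(t,U)$, is determined at $m^l$, vanishes for $t>7/8$, and is bounded in absolute value by a constant $\bar g$. Put*
$$
I(g)=\sum_i\Big[g_i(U_i)-\int_0^{U_i}\frac{g_i(t)}{1-t}dt\Big],\qquad V(g)=\sum_i\int_0^1g_i(t)^2dt.
$$
*Then $\mathbb P\{|I(g)|>z(\sigma+\bar g),\ V(g)\le\sigma^2\}\le2e^{8-z}$ for all $\sigma,z>0$.*

*Proof.* Let
$$
\mathcal E(g)=\exp\sum_i\Big[g_i(U_i)-\int_0^{U_i}\frac{e^{g_i(t)}-1}{1-t}dt\Big].
$$
We first show that $E\,\mathcal E(g)\le1$.

For a nonrandom vector $\alpha$, let $\mathcal F_\alpha$ be generated by the variables $U_i1\{U_i\le\alpha_i\}$. A Borel function is $\mathcal F_\alpha$-measurable exactly when it is invariant under $\sim_\alpha$. For $\alpha\le b$, let $\mathcal E_{\alpha,b}(\gamma)$ be $\mathcal E$ evaluated at the functions $\gamma_i1_{(\alpha_i,b_i]}$.

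Let $\gamma$ be bounded, $\mathcal F_\alpha$-measurable and zero above $7/8$. Then $\mathcal E_{\alpha,1}(\gamma)$ is the likelihood ratio for multiplying the hazard rate of each $U_i$ by $e^{\gamma_i}$ above $\alpha_i$. Hence $E[\mathcal E_{\alpha,1}(\gamma)|\mathcal F_\alpha]=1$. Since $\mathcal E_{\alpha,1}=\mathcal E_{\alpha,b}\mathcal E_{b,1}$, also $E[\mathcal E_{\alpha,1}(\gamma)|\mathcal F_b]=\mathcal E_{\alpha,b}(\gamma)$.

Suppose first that the $m^l$ take finitely many values. The product $H_l=\prod_{d<l}\mathcal E_{m^d,m^{d+1}}(g^d)$ is determined at $m^l$. For $A=\{m^l=\alpha\}$, both $H_l1_A$ and $g^l1_A$ are therefore $\mathcal F_\alpha$-measurable. Moreover, $\{m^{l+1}=b\}\in\mathcal F_b$. Thus
$$
\begin{aligned}
E[H_{l+1}1_A]&=\sum_{b\ge\alpha}E[H_l1_A1\{m^{l+1}=b\}\mathcal E_{\alpha,b}(g^l)]\\
&=\sum_{b\ge\alpha}E[H_l1_A1\{m^{l+1}=b\}\mathcal E_{\alpha,1}(g^l)]=E[H_l1_A].
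\end{aligned}
$$
Summing over $\alpha$ and iterating gives $E\,\mathcal E(g)=1$.

In general, round each $m^l_i$ up to a multiple of $2^{-d}$. The hypotheses are preserved, and the resulting functions converge to $g_i(t)$ at every $t$ as $d\to\infty$. Fatou's lemma gives $E\,\mathcal E(g)\le1$.

Finally, take $\vartheta=\pm1/(\sigma+\bar g)$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\log\mathcal E(\vartheta g)\ge\vartheta I(g)-8\vartheta^2V(g)$. Markov's inequality completes the proof. ∎

## Appendix C. Key ingredient: a martingale representation of the QR process

By Conditions S and QR, $\phi$ and the eigenvalues of $J$ lie in $[1/C,C]$, and $|\partial_u\phi|+\|\partial_uJ^{-1}\|\le C/s(u)$ almost everywhere. For $0<u\le\tilde u\le3/4$ it follows that
$$
|\phi(\tilde u,x)-\phi(u,x)|+\|J(\tilde u)^{-1}-J(u)^{-1}\|\le C\min\Big\{1,\frac{\tilde u-u}u\Big\}\le C\sqrt{\frac{\tilde u-u}u}.\tag{C.1}
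$$

To a level $u$ and a coefficient vector $b$ we attach
$$
\delta=\frac{b-\beta(u)}{q(u)},\qquad m(x)=F(x'b|x),\qquad f=1\{Y\le X'b\}-u=1\{U\le m(X)\}-u.
$$
On $|t-u|\le s(u)/2$ we have $s(t)\ge s(u)/4$. There the map $t\mapsto x'(\beta(t)-\beta(u))/q(u)$ has first derivative in $[1/C,C]$ and second derivative bounded by $C/s(u)$. Inverting this map gives a constant $c_0>0$ such that, whenever $|x'\delta|\le c_0s(u)$,
$$
|m(x)-u|\le\min\{C|x'\delta|,s(u)/2\},\qquad|m(x)-u-\phi(u,x)x'\delta|\le\frac{C(x'\delta)^2}{s(u)}.\tag{C.2}
$$
If $\|\delta\|\le s(u)/L$, then $P\{|X'\delta|>c_0s(u)\}\le n^{-4}$. Consequently,
$$
\|m(X)-u-\phi(u,X)X'\delta\|_{L^2(P)}\le C(\|\delta\|^2/s(u)+1/n).\tag{C.3}
$$
For $u\le3/4$, (C.3) also holds with $m\wedge\frac78$ in place of $m$.

We work on the events of Lemmas B.1 and B.2. A *solution* is a pair $(u,b)$ in which $b$ minimizes (3.1) at level $u$.

**Lemma C.1** (Rate and modulus of continuity). *There is a nonrandom integer $l_0\preceq1$ such that, with $u_*=l_0h$, every solution with $u\in[u_*,1-u_*]$ satisfies $\delta\preceq\sqrt{hs(u)}$, $\|\delta\|\le s(u)/L$ and $\mathbb P_nXf\preceq h$. Any two solutions with levels $u,\tilde u\in[u_*,3/4]$ satisfy*
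$$
\delta-\tilde\delta\preceq\sqrt{h|u-\tilde u|}+h.
$$

*Proof.* Let $a_1$ be the exponent of $L$ in Lemma B.2. Put $l_0=\lceil2L^{2a_1+4}\rceil$ and $\varrho=L^{a_1+1}\sqrt{hs(u)}$, so that $\varrho\le s(u)/L$. For any $b$ with $\|\delta\|=\varrho$, (C.3) gives $Pf^2\le2s(u)$. Lemma B.2 and (C.3) then give
$$
\delta'\mathbb P_nXf\ge\delta'J(u)\delta-C\varrho^2/L>0.
$$
The vector $\mathbb P_nXf$ is a subgradient of the normalized convex objective at $b$. Hence all minimizers have $\|\delta\|\le\varrho$.

Almost surely, no $b$ fits more than $p$ observations exactly, because $Y$ has a conditional density. The first order condition and Lemma B.1(a) thus give $\mathbb P_nXf\preceq h$ at a solution. By (C.3),
$$
\delta=-J(u)^{-1}(\mathbb P_n-P)Xf+O_L(h).
$$

For $u\le\tilde u$, (C.1) and (C.3) yield
$$
P(f-\tilde f)^2\le2P|m-\tilde m|+2(\tilde u-u)^2\preceq\tilde u-u+h+\|\delta-\tilde\delta\|.
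$$
Subtract the two expansions, and apply (C.1) and Lemma B.2 to the simple functions $f$ and $f-\tilde f$. The result is
$$
\|\delta-\tilde\delta\|\preceq\sqrt{h(\tilde u-u)}+h+\sqrt{h\|\delta-\tilde\delta\|},
$$
which implies the last claim. ∎

Let $b_l$ be the minimizer of smallest norm at level $u_l$, with associated $\delta_l$ and $m_l(x)$. Fix $\theta\in(0,1)$. Let $b_l^\theta=\widehat\beta^w(u_l+\theta h)$ be the selection used in the estimator, with associated $\delta_l^\theta$ and $m_l^\theta(x)$. Put $l_1=\lfloor0.7N\rfloor$.

Call a design point *regular* if $|x'\delta|\le c_0s(u)$ for all of these solutions with level in $[u_*,1-u_*]$. By Lemmas B.1(c) and C.1, one solution violates this at $O_L(ph/s(u))$ points. Summing over the levels,
$$
\text{there are }O_L(p)\text{ irregular design points.}\tag{C.4}
$$

For $l_0\le l\le l_1$ and dyadic blocks $[l,r)\subseteq[l_0,l_1)$, consider the vectors
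$$
\frac{\delta_l}{\sqrt{hu_l}},\qquad\frac{\delta_l^\theta-\delta_l}h,\qquad\frac{\delta_r-\delta_l}{h\sqrt{r-l}}.
$$
There are at most $CN$ of them, and each is $O_L(1)$. Let $\xi(x)=1+\max_e|x'e|$, where $e$ runs over this family. Lemma B.1(b) gives
$$
\sum_x\xi(x)^2\preceq n.\tag{C.5}
$$

**Lemma C.2** (Approximate monotonicity). *At a regular point, for $l_0\le l\le r\le l_1$,*
$$
|m_l-u_l|\le\min\{C\xi\sqrt{hu_l},\,s(u_l)/2\},\tag{C.6}
$$
$$
|m_l-u_l-\phi(u_l,x)x'\delta_l|+|m_l^\theta-m_l|\le Ch\xi^2,\tag{C.7}
$$
$$
|m_r-m_l-(r-l)h|\le(r-l)h/2+Ch\xi^2.\tag{C.8}
$$

*Proof.* The first two bounds follow from (C.1), (C.2) and the definition of $\xi$. Splitting $[l,r)$ into dyadic blocks gives $|x'(\delta_r-\delta_l)|\le C\xi h\sqrt{r-l}$. By (C.1), the same bound holds for $|\phi(u_r,x)-\phi(u_l,x)|\,|x'\delta_l|$. Now (C.8) follows from (C.7) and the inequality $C\xi\sqrt{r-l}\le(r-l)/2+C^2\xi^2/2$. ∎

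For $l_0\le l\le l_1$, put $m_{il}=m_l(X_i)$ and $M_{il}=\max_{l_0\le r\le l}m_{ir}$. Bounding each irregular term by one, (C.4)–(C.8) give
$$
\sum_i(M_{il}-m_{il})\preceq p,\qquad\sum_i(M_{i,l+1}-M_{il})\preceq p,\qquad\sum_i|M_{il}-u_l|\preceq n\sqrt h,\tag{C.9}
$$
where $l<l_1$ in the middle sum. With $\bar m=m\wedge\frac78$, define
$$
\zeta(U,m)=\frac{1\{U\le\bar m\}-\bar m}{1-\bar m},\qquad\mathbb M_l=\frac1{n_j}\sum_iw_iX_i\,\zeta(U_i,M_{il}),\qquad\Gamma_l=(1-u_l)J(u_l)^{-1}.
$$
Direct integration shows that
$$
\zeta(U,m)=g(U)-\int_0^U\frac{g(t)}{1-t}dt\qquad\text{for }g(t)=\frac{1\{t\le\bar m\}}{1-t}.\tag{C.10}
$$

**Lemma C.3** (Martingale representation). *(a) Given the design points, $(m_{il})_i$ and $(M_{il})_i$ are stopping vectors, and $b_{l_0},\dots,b_l$ are determined at $(M_{il})_i$. (b) W.h.p., for all $l_0\le l\le l_1$,*
$$
\delta_l=-\Gamma_l\mathbb M_l+R_l,\qquad R_l\preceq h.
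$$

*Proof.* (a) Recall that $Y_i\le X_i'b_l$ if and only if $U_i\le m_{il}$. Replace $U$ by a vector equivalent to it under $(m_{il})_i$. This changes only outcomes strictly above the fitted hyperplane, and they stay strictly above it. The objective therefore changes by a constant in a neighborhood of $b_l$. So $b_l$ is still a local minimizer, and it still has the smallest norm among nearby minimizers. By convexity, both properties are global. Thus $b_l$ is determined at $(m_{il})_i$, which proves (a).

(b) Write $u=u_l$ and $\bar m=m_l(X)\wedge\frac78$. Checking the cases $U\le\bar m$ and $U>\bar m$ gives
$$
1\{U\le\bar m\}-u=(1-u)\,\zeta(U,m_l(X))+f^\circ,\qquad f^\circ=1\{U>\bar m\}\frac{\bar m-u}{1-\bar m}.
$$
Multiply by $X$ and apply $\mathbb P_n$. The left side is $O_L(h)$, by Lemma C.1, (C.4) and Lemma B.1(a), because $\bar m=m_l$ at regular points.

The function $f^\circ$ is simple. Indeed, $\{U>\bar m\}=\{Y>X'b_l\}\cup\{Y>X'\beta(7/8)\}$, and $m_l(X)\gtrless t$ is equivalent to $X'b_l\gtrless X'\beta(t)$ for $t\in(0,1)$. By (C.3), $P(f^\circ)^2\preceq h$ and $PXf^\circ=PX(\bar m-u)=J(u)\delta_l+O_L(h)$. Lemma B.2 now gives
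$$
\delta_l=-\Gamma_l\,\mathbb P_nX\zeta(U,m_l(X))+O_L(h).
$$

It remains to replace $m_{il}$ by $M_{il}$. Let $g_i(t)=1\{m_{il}<t\le M_{il}\wedge\frac78\}$. Then
$$
|\zeta(U_i,M_{il})-\zeta(U_i,m_{il})|\le C\{M_{il}-m_{il}+g_i(U_i)\}.
$$
We have $\sum_ig_i(U_i)\le I(g)+8V(g)$, and $V(g)\preceq p$ by (C.9). By part (a) and Lemma B.3 with $z=4L$, w.h.p. $\sum_ig_i(U_i)\preceq p$ for every $l$. Lemma B.1(a) shows that the replacement costs $O_L(h)$. ∎

## Appendix D. Linearization of the counterfactual estimator

Let $\widehat F(y|x)=\int_0^11\{x'\widehat\beta^w(u)\le y\}du$.

**Lemma D.1.** *W.h.p., for all $y$ in any given nonrandom set of at most $2n^2$ points,*
$$
\int\{\widehat F(y|x)-F(y|x)\}\,d\widehat\mu(x)=\mathbb P_nX'\eta_y(U)+O_L(h+h^{1/4}n^{-1/2}).
$$

*Proof.* Write $v=v(x)=F(y|x)$. Split both the integral above and the integral defining $\eta_y$ over $\{v\le1/2\}$ and $\{v>1/2\}$. The reflection $(Y,y,u)\mapsto(-Y,-y,1-u)$ preserves the conditions. Up to sign and a null event, it turns the second part into the first, with $v<1/2$ in place of $v\le1/2$ and a strict inequality in the definition of $\widehat F$. The argument below is unaffected by these two changes. We therefore restrict $\mu$ and $\widehat\mu$ to $\{v\le1/2\}$.

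**Step 1.** (First passage.) Let $\kappa=\kappa(x)$ be the first $l\in[l_0,l_1]$ with $m_l(x)>v$, and put $\kappa=l_1$ if there is none. Let $\lambda=\lambda(x)=\max\{l_0,\lceil v/h\rceil\}$, so that $0\le u_\lambda-v\preceq h$.

Let $x$ be regular. Then $m_{l_1}>1/2$ by (C.6). So either $m_{\kappa-1}\le v<m_\kappa$, or $\kappa=l_0$ and $v<m_{l_0}\le2u_*$. In both cases (C.6) and (C.8) give
$$
m_\kappa-v\preceq h\xi^2,\qquad C^{-1}\le u_\kappa/u_\lambda\le C,\qquad u_\kappa-u_\lambda\preceq\xi\sqrt{hu_\lambda}.\tag{D.1}
$$

Put $\widehat F^\theta(y|x)=h\sum_{l=0}^{N-1}1\{x'b_l^\theta\le y\}$, so that $\widehat F=\int_0^1\widehat F^\theta d\theta$. The $l$-th indicator is one if $m_l^\theta<v$ and zero if $m_l^\theta>v$. There are three ranges of $l$.

- For $l_0\le l\le l_1$, (C.7), (C.8) and (D.1) show that it equals $1\{l<\kappa\}$, unless $|l-\kappa|\preceq\xi^2$.
- For $l_1<l<N-l_0$ it is zero, since $m_l^\theta\ge0.7-1/8>v$ by (C.2).
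- There are only $2l_0$ other indices.

Hence $\widehat F^\theta=u_\kappa+O_L(h\xi^2)$. By (C.7), (C.1) and (D.1),
$$
\widehat F^\theta(y|x)-v=-\phi(u_\lambda,x)\,x'\delta_\kappa+O_L(h\xi^2).\tag{D.2}
$$

**Step 2.** (Summation by parts.) For $l_0\le l<l_1$, let $\chi_l(x)=1\{l<\kappa\}-1\{l<\lambda\}$, and define
$$
W(x)=\phi(u_\lambda,x)\,x'\Big[\Gamma_\lambda\mathbb M_\lambda+\sum_l\chi_l\,\Gamma_{l+1}(\mathbb M_{l+1}-\mathbb M_l)\Big].
$$
By telescoping and Lemma C.3, the bracket equals
$$
-\delta_\kappa+R_\kappa-\sum_l\chi_l\,(\Gamma_{l+1}-\Gamma_l)\mathbb M_l.
$$
Lemmas C.1 and C.3 give $\mathbb M_l\preceq\sqrt{hu_l}$, and (C.1) gives $\|\Gamma_{l+1}-\Gamma_l\|\le Ch/u_l$. We may therefore add the vectors $R_l/h$ and $h^{-3/2}u_l^{1/2}(\Gamma_{l+1}-\Gamma_l)\mathbb M_l$ to the family defining $\xi$. All previous bounds, including (C.5), remain true.

At a regular point, the last sum has $O_L(\xi\sqrt{u_\lambda/h})$ nonzero terms by (D.1). After multiplication by $x'$, each is at most $C\xi h^{3/2}u_\lambda^{-1/2}$. Thus (D.2) gives $\widehat F^\theta-v-W\preceq h\xi^2$. At any design point, $|W|\le C\xi\sqrt h\le C(1+h\xi^2)$.

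By (C.4) and (C.5), $\int|\widehat F^\theta-v-W|\,d\widehat\mu\preceq h$. This holds for all $\theta$ on the same event, and $W$ does not depend on $\theta$. Integrating over $\theta$,
$$
\int(\widehat F(y|x)-v)\,d\widehat\mu=\int W\,d\widehat\mu+O_L(h)=T_0+T_1+T_2+O_L(h),
$$
where
$$
T_0=\sum_ld_l'\mathbb M_l^0,\qquad T_1=\sum_lA_l'\Gamma_{l+1}(\mathbb M_{l+1}-\mathbb M_l),\qquad T_2=\sum_ld_l'(\mathbb M_l-\mathbb M_l^0),
$$
$$
\mathbb M_l^0=\mathbb P_nX\zeta(U,u_l),\qquad A_l=\int\chi_l\,\phi(u_\lambda,x)\,x\,d\widehat\mu,\qquad d_l=\Gamma_l\int_{\{\lambda=l\}}\phi(u_l,x)\,x\,d\widehat\mu.
$$

**Step 3.** (Main: the random levels cancel on average.) Condition on the design points, and put $\omega_i(t)=w_i1\{t\le7/8\}/\{n_j(1-t)\}$. By (C.10), $T_1=I(g)$ with
$$
g_i(t)=\omega_i(t)\sum_lX_i'\Gamma_{l+1}A_l\,1\{M_{il}<t\le M_{i,l+1}\}.
$$
The event $\{l<\kappa(x)\}$ depends only on $b_{l_0},\dots,b_l$. By Lemma C.3(a), $A_l$ is determined at $(M_{il})_i$, so Lemma B.3 applies. The bound $\|x\|^2\preceq p$ lets us take $\bar g\preceq h$.

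Cauchy–Schwarz and Lemma B.1(a) give $\|A_l\|^2\preceq\int|\chi_l|\,d\widehat\mu$. By Lemma B.1(a) and (C.9),
$$
V(g)\preceq\frac1{n^2}\sum_l\|A_l\|^2\,\Big\|\sum_i(M_{i,l+1}-M_{il})X_iX_i'\Big\|\preceq\frac1n\int|u_\kappa-u_\lambda|\,d\widehat\mu\preceq\frac{\sqrt h}n.
$$
The last step uses (D.1), (C.4) and (C.5). Lemma B.3 with $z=4L$ and a union bound over $y$ give $T_1\preceq h+h^{1/4}n^{-1/2}$ w.h.p.

**Step 4.** (Main: fitted hyperplanes can be replaced by true ones.) We have $T_2=I(g)$ with
$$
g_i(t)=\omega_i(t)\sum_lX_i'd_l\,(1\{t\le M_{il}\}-1\{t\le u_l\}).
$$
The $d_l$ depend only on the design. So Lemma B.3 applies to the chain $0\le M_{\cdot l_0}\le\dots\le M_{\cdot l_1}\le1$. Since $\sum_l\|d_l\|\preceq\sqrt p$, we can again take $\bar g\preceq h$.

Both $M_{il}$ and $u_l$ are nondecreasing in $l$. The indices at which the two indicators differ therefore form an interval $S(i,t)$, and the difference has a constant sign on it. For a dyadic block $D\subseteq[l_0,l_1]$, put $d(D)=\sum_{l\in D}d_l$ and choose an index $l(D)\in D$. If $D\subseteq S(i,t)$, then $t$ lies between $M_{i,l(D)}$ and $u_{l(D)}$. Splitting $S(i,t)$ into $O(L)$ blocks, and using Lemma B.1(a) and (C.9),
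$$
V(g)\preceq\frac1{n^2}\sum_D\sum_i|M_{i,l(D)}-u_{l(D)}|\,(X_i'd(D))^2\preceq\frac{\sqrt h}n\sum_D\|d(D)\|^2.
$$
For a unit vector $e$, Cauchy–Schwarz and Lemma B.1(b) give
$$
(e'd(D))^2\le C\,\widehat\mu(\lambda\in D)\int\max_l(x'\Gamma_le)^2\,d\widehat\mu\preceq\widehat\mu(\lambda\in D).
$$
Each index lies in $O(L)$ blocks, so $\sum_D\|d(D)\|^2\preceq1$. As in Step 3, $T_2\preceq h+h^{1/4}n^{-1/2}$ w.h.p.

**Step 5.** (The linear term.) By definition, $T_0=\mathbb P_nX'\widehat\eta(U)$ with $\widehat\eta(t)=\int\psi(u_\lambda,x,t)\,d\widehat\mu$. Let $\bar\eta$ be the same integral under $\mu$.

The function $\widehat\eta-\bar\eta$ is constant on each interval $(u_l,u_{l+1}]$. Each of its coordinates is a weighted average of independent centered variables with sub-Gaussian norm at most $C\sqrt p$. The sub-Gaussian tail bound and a union bound give $\sup_t\|\widehat\eta-\bar\eta\|\preceq p/\sqrt n$ w.h.p., for all $y$ in the set.

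By (C.1), the $L^2(dt)$ norm of $\psi(u_\lambda,x,t)-\psi(v,x,t)$ is at most $C\|x\|\sqrt{u_\lambda-v}$. Hence
$$
\int_0^1\|\widehat\eta-\eta_y\|^2dt\preceq p^2/n,\qquad\sup_t\|\widehat\eta-\eta_y\|\preceq\sqrt p.
$$
Both $\widehat\eta$ and $\eta_y$ integrate to zero over $t$. Given the design, $\mathbb P_nX'(\widehat\eta-\eta_y)(U)$ is thus a sum of independent centered terms, each $O_L(h)$, with total variance $O_L(h^2)$. Bernstein's inequality and a union bound show that it is $O_L(h)$ w.h.p. ∎

## Appendix E. Proof of Theorems 4.1–4.2 and Corollaries 4.1–4.2

### E.1. Envelopes that do not depend on the dimension

Let $f_y$ denote either $X_j'\eta_y(U_j)$ or $F(y|X_k)$, for $y\in[-\infty,\infty]$. Both are right-continuous in $y$. For $I=[y,\tilde y]$, put
$$
|I|=F_{jk}(\tilde y)-F_{jk}(y),\qquad G_I=\sup_{z\in I}|f_z-f_y|,\qquad G=G_{[-\infty,\infty]}.
$$

**Lemma E.1.** *We have $EG_I^2\le C|I|$, $EG^4\le C$ and $\mathbb P(G>L^3)\le n^{-10}$.*

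*Proof.* For $F(y|X_k)$ the claims follow from monotonicity. For the other family, fix $t\in(0,1)$. The map $u\mapsto\psi(u,x,t)$ is absolutely continuous on $[0,1]$, apart from a jump of size $\phi(t,x)J(t)^{-1}x$ at $u=t$. Its derivative is a sum of two terms of the form $\gamma(x)Hx$. Here $\gamma$ is scalar, the matrix $H$ does not depend on $x$, and
$$
\|\gamma\|_\infty\|H\|\le C\,\mathsf k(t,u),\qquad\mathsf k(t,u)=\frac{1\{u<t\}}{1-u}+\frac{1\{u\ge t\}}u.
$$
Thus $\eta_z(t)-\eta_y(t)$ consists of one term at $u=t$ and an integral over $u$ of two terms, all of the form
$$
\nu_z=\int1\{F(y|x)<u\le F(z|x)\}\,\gamma(x)Hx\,d\mu.
$$

Let $\pi_z(u)=\mu\{F(y|x)<u\le F(z|x)\}$ and $\pi=\pi_{\tilde y}$. Then $\pi_z(u)$ is nondecreasing in $z$, and $\int_0^1\pi(u)du=|I|$. By Cauchy–Schwarz,
$$
\|\nu_z-\nu_{\tilde z}\|\le C\|\gamma\|_\infty\|H\|\,|\pi_z(u)-\pi_{\tilde z}(u)|^{1/2}.
$$
The process $z\mapsto X'\nu_z$ has sub-Gaussian increments. The entropy integral bound (VW, Corollary 2.2.5) shows that $\sup_{z\in I}|X'\nu_z|$ has sub-Gaussian norm at most $C\|\gamma\|_\infty\|H\|\sqrt{\pi(u)}$. Given $U=t$, the sub-Gaussian norm of $G_I$ is therefore at most
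$$
C\Big[\sqrt{\pi(t)}+\int_0^1\mathsf k(t,u)\sqrt{\pi(u)}\,du\Big].
$$
By Hardy's inequality, the kernel $\mathsf k$ defines a bounded operator on $L^2(0,1)$. This proves the first claim. Since $\pi\le1$, the display is also at most $C\log(1/s(t))$, which gives the other two. ∎

### E.2. Proof of Theorems 4.1 and 4.2

**Step 1.** (Linearization on the real line.) The function $F_{jk}$ is continuous. Its quantiles at multiples of $2^{-r}$ divide the extended line into $2^r$ cells of level $r$, each with $|I|=2^{-r}$. Let $\bar r=\lceil2\log_2n\rceil$.

By Lemma E.1, multiplying all functions by $1\{G\le L^3\}$ changes no sample value w.h.p., and changes the means of $f_y$ by $O(n^{-5})$. Apply Bernstein's inequality to the truncated variables. W.h.p., the unweighted sample means $\mathbb E_n$ satisfy
$$
\mathbb E_nG_I^2\le C2^{-r}+O_L(1/n)\ \text{ at every level }r\le\bar r,\qquad\mathbb E_nG_I\preceq1/n\ \text{ at level }\bar r.\tag{E.1}
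$$

For weights at most $L^2$, the oscillation of $\Lambda^w_{jk}$ on a cell of level $\bar r$ is thus $O_L(1/n)$. Apply Lemma D.1 at the finite endpoints of these cells. Since $\widehat F_{jk}^w$ and $F_{jk}$ are distribution functions, monotonicity gives, w.h.p.,
$$
\sup_y|\widehat F^w_{jk}-F_{jk}-\Lambda^w_{jk}|\preceq h+h^{1/4}n^{-1/2}.\tag{E.2}
$$
Unit weights give the remainder bound in Theorem 4.1(1).

Weights that satisfy Condition EB are at most $L^2$ with probability tending to one. Conditioning on them shows that (E.2) also holds for the bootstrap. Put $S_n=\sqrt n\Lambda_{jk}$ and $S_n^*=\sqrt n(\Lambda^w_{jk}-\Lambda_{jk})$. If $p(\log n)^a=o(\sqrt n)$, then uniformly in $y$,
$$
\sqrt n(\widehat F_{jk}-F_{jk})=S_n+o_{\mathbb P}(1),\qquad\sqrt n(\widehat F^*_{jk}-\widehat F_{jk})=S_n^*+o_{\mathbb P}(1).\tag{E.3}
$$

**Step 2.** (Gaussian approximation.) Given the data, each sample contributes a sum of independent centered terms to $S_n^*$. For multinomial weights, the sum runs over the resampled observations. For i.i.d. variables $\tilde w_i$ with average $\bar w$, this holds up to the factor $1/\bar w\to_{\mathbb P}1$, by the identity
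$$
\sum_i(\tilde w_i/\bar w-1)f_{y,i}=\bar w^{-1}\sum_i(\tilde w_i-1)(f_{y,i}-\mathbb E_nf_y).
$$

Consider the increment over a cell of level $r$ of the truncated $S_n$, of $S_n^*$ given the data and without this factor, or of $\bar Z_{jk}$. By Lemma E.1 and (E.1), it satisfies Bernstein's inequality with variance factor $C2^{-r}+O_L(1/n)$ and scale $O_L(n^{-1/2})$. The expected maximum over the $2^r$ cells is at most $C\sqrt{r2^{-r}}+O_L(n^{-1/2})$ (VW, Lemma 2.2.10).

Sum these bounds over $r_0<r\le\bar r$, and use (E.1) within the finest cells. For $\bar Z_{jk}$ there is no second term and we sum over all $r>r_0$; this also gives a version that is continuous in $F_{jk}(y)$. For all three processes, the largest oscillation within a cell of level $r_0$ tends to zero in probability as $n\to\infty$ and then $r_0\to\infty$. Taking $r_0=0$ gives $\sup_y|S_n|=O_{\mathbb P}(1)$, which completes Theorem 4.1(1).

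For fixed $r_0$, collect the values at the cell endpoints for all $(j,k)$. They form a normalized sum of independent vectors with bounded fourth moments, one for each observation in the samples of $\mathcal K_0$. Along any subsequence on which their covariance converges, Lyapunov's theorem applies. It also applies to the bootstrap given the data, because the sample covariances are consistent by Chebyshev's inequality and the sample fourth moments are $O_{\mathbb P}(1)$.

Hence $S_n\approx\bar Z_{jk}$ and $S_n^*\approx_{\mathbb P}\bar Z_{jk}$, jointly in $(j,k)$. With (E.3), this proves the claims for distribution functions.

**Step 3.** (Quantiles.) By (E.3) and Step 2, all jumps of $\widehat F_{jk}$ are $o_{\mathbb P}(n^{-1/2})$. Uniformly in $\tau$, we thus have $\widehat F_{jk}(\widehat Q_{jk}(\tau))=\tau+o_{\mathbb P}(n^{-1/2})$ and $F_{jk}(\widehat Q_{jk}(\tau))=\tau+O_{\mathbb P}(n^{-1/2})$. The oscillation bound in Step 2 then gives
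$$
\sqrt n\{F_{jk}(\widehat Q_{jk}(\tau))-\tau\}=-S_n(Q_{jk}(\tau))+o_{\mathbb P}(1).
$$
By the mean value theorem and the density assumption,
$$
\sqrt n(\widehat Q_{jk}-Q_{jk})=-S_n(Q_{jk})/f_{jk}(Q_{jk})+o_{\mathbb P}(1)
$$
uniformly on $\mathcal T$. The same expansion holds for $\widehat Q^*_{jk}$ with $S_n+S_n^*$ in place of $S_n$. Subtracting the two and using Step 2 completes both proofs. ∎

### E.3. Proof of Corollaries 4.1 and 4.2

By Step 2, the processes $\bar Z_{jk}\circ Q_{jk}$ are tight in $C[0,1]$. Under the variance condition, every subsequential limit is a nonzero centered Gaussian process. Its supremum norm has a continuous distribution function (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). Along such a subsequence, the supremum statistic and its bootstrap version have this same continuous limit law. This implies exact asymptotic coverage (van der Vaart, 1998, Lemma 23.3) and proves Corollary 4.1.

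For Corollary 4.2, generate $Y_i$ by applying its conditional quantile function to $U_i$. Extend $\beta$ outside $[\varepsilon/2,1-\varepsilon/2]$ by its tangent lines at the endpoints. Call the extension $\tilde\beta$, and put $\tilde Y_i=X_i'\tilde\beta(U_i)$. This auxiliary model satisfies Condition QR, with $q(u)\asymp q(1/2)$ on $(0,1)$.

By Lemmas B.1(a) and C.1, w.h.p. every auxiliary solution with $u\in[u_*,1-u_*]$ has $x'\delta\preceq p/\sqrt n$ at all design points. Taking $a$ large enough,
$$
x'b=x'\tilde\beta(u)+o(1)\,q(1/2).\tag{E.4}
$$

For $u\in[\varepsilon,1-\varepsilon]$, the fitted values therefore lie strictly between $x'\beta(\varepsilon/2)$ and $x'\beta(1-\varepsilon/2)$. Near these solutions the original and auxiliary objectives differ by a constant. By convexity they have the same minimizers, and we use the same selection for both.

For $y\in\mathcal Y$, (E.4) also shows that the auxiliary indicator in (3.2) is one on $[u_*,\varepsilon]$ and zero on $[1-\varepsilon,1-u_*]$. So the trimmed estimator is within $2u_*=o(n^{-1/2})$ of the untrimmed auxiliary estimator, with unit or bootstrap weights. The two models have the same $F_{jk}$ and $\Lambda^w_{jk}$ on $\mathcal Y$, and the corollary follows. ∎

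## Appendix F. Proof of Theorem 5.1

Let $d=p-1$, $X_0=(1,V')'$ with $V\sim N(0,I_d)$, and $X_1=(1,0,\dots,0)'$. Let $Y_0=V'\gamma+\epsilon$, where $\epsilon$ is independent of $V$ with distribution function $F_\epsilon$ and a smooth positive density $f$. Then $F_{01}=F_\epsilon$. For large $K$, Condition S holds. Condition QR holds for every $\gamma$ if $F_\epsilon(1-F_\epsilon)|\dot f|/f^2\le K$.

It suffices to find two mixtures of such models that are within total variation distance $1/2$, with $F_\epsilon(0)$ constant under each mixture and suitably separated between them. Every estimator then errs by half the separation with probability at least $1/4$ in some model.

If $p\le\sqrt nL$, take $\gamma=0$ and compare $\epsilon\sim N(0,1)$ with $\epsilon\sim N(n^{-1/2},1)$. The distance is below $0.4$, and the separation is of order $n^{-1/2}$. Assume from now on that $p>\sqrt nL$.

**Step 1.** (Two error densities.) Let $\varphi$ be the standard normal density, and put
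$$
\omega^2=16nL/d,\qquad f_0=\varphi,\qquad f_1(t)=\varphi(t)(1+\omega^{-1}\sin\omega t).
$$
We have $\varphi/2\le f_1\le2\varphi$ and $|\dot f_1(t)|\le2(1+|t|)\varphi(t)$. By Mills' inequality, both densities satisfy Condition QR with an absolute constant. Integration by parts shows that their distribution functions at zero differ by
$$
\omega^{-1}\int_0^\infty\varphi(t)\sin(\omega t)\,dt=\omega^{-2}\{\varphi(0)+o(1)\}\asymp\frac p{nL}.
$$

**Step 2.** (Reduction to residuals.) Let $\mathbf V$ be the $n\times d$ design matrix, $H$ the projection onto its column space, and $\boldsymbol\epsilon$ the vector of errors. Draw $\gamma\sim N(0,\sigma^2I_d)$ under both hypotheses. The outcome vector is
$$
\mathbf V\{\gamma+(\mathbf V'\mathbf V)^{-1}\mathbf V'\boldsymbol\epsilon\}+(I-H)\boldsymbol\epsilon.
$$
Fix $n$ and let $\sigma\to\infty$. Replacing the braces by $\gamma$ changes the law of the data by an amount that tends to zero in total variation. After this replacement, the data are generated from $(\mathbf V,(I-H)\boldsymbol\epsilon)$ in the same way under both hypotheses. It therefore suffices to show that the likelihood ratio $\mathcal L$ of this pair satisfies $E_0\mathcal L^2\le1+o(1)$.

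**Step 3.** (Second moment.) Write $1+\omega^{-1}\sin\omega t=\sum_{r=-1}^1c_re^{\mathrm i\omega rt}$, where $c_0=1$ and $|c_{\pm1}|=1/(2\omega)$. For $\alpha\in\{-1,0,1\}^n$, put $c_\alpha=\prod_ic_{\alpha_i}$. Under $f_0$ and given $\mathbf V$, the vectors $H\boldsymbol\epsilon$ and $(I-H)\boldsymbol\epsilon$ are independent and Gaussian. Integrating out the first gives
$$
\mathcal L=\sum_\alpha c_\alpha\exp\{\mathrm i\omega\alpha'(I-H)\boldsymbol\epsilon-\omega^2\|H\alpha\|^2/2\}.
$$
By the parallelogram identity,
$$
\begin{aligned}
E_0\mathcal L^2&\le\sum_{\alpha,\tilde\alpha}|c_\alpha c_{\tilde\alpha}|\,E\exp\Big\{-\frac{\omega^2}2\big(\|(I-H)(\alpha-\tilde\alpha)\|^2+\|H\alpha\|^2+\|H\tilde\alpha\|^2\big)\Big\}\\
&\le\sum_{\alpha,\tilde\alpha}|c_\alpha c_{\tilde\alpha}|\,e^{-\omega^2\|\alpha-\tilde\alpha\|^2/4}\,Ee^{-\omega^2\|H(\alpha+\tilde\alpha)\|^2/4}.
\end{aligned}
$$

The matrix $H$ projects onto a uniformly distributed subspace of dimension $d$. For a fixed vector $z$, Lemma 2.2 of Dasgupta and Gupta (2003) gives $\mathbb P\{\|Hz\|^2<d\|z\|^2/(2n)\}\le e^{-d/11}$. Hence
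$$
Ee^{-\omega^2\|Hz\|^2/4}\le n^{-2\|z\|^2}+e^{-d/11}.
$$
Both resulting sums factor over the coordinates. Since $e^{-\omega^2/4}\le n^{-4}$,
$$
E_0\mathcal L^2\le(1+8n^{-2})^n+e^{-d/11}\Big(1+\frac1{2\omega^2}+6n^{-4}\Big)^n\le1+o(1)+2\exp\Big(-\frac d{11}+\frac d{32L}\Big).
$$
The last term tends to zero because $d\to\infty$. ∎

## References

Belloni, A., V. Chernozhukov, D. Chetverikov and I. Fernández-Val (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics* 213.

Belloni, A., V. Chernozhukov, I. Fernández-Val and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* 85.

Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Carroll, R. J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.

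Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.

Chao, S.-K., S. Volgushev and G. Cheng (2017). Quantile processes for semi and nonparametric regression. *Electronic Journal of Statistics* 11.

Chernozhukov, V. (2005). Extremal quantile regression. *Annals of Statistics* 33.

Chernozhukov, V., I. Fernández-Val and B. Melly (2013). Inference on counterfactual distributions. *Econometrica* 81. arXiv:0904.0951.

Csörgő, M. and P. Révész (1978). Strong approximations of the quantile process. *Annals of Statistics* 6.

Dasgupta, S. and A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms* 22.

Davydov, Yu., M. Lifshits and N. Smorodina (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

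Escanciano, J. C. and G. Gazzei (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

He, X., X. Pan, K. M. Tan and W.-X. Zhou (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics* 232.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis* 73.

Jacobson, T., D. Ham and B. Sherwood (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46.

Kurtz, T. G. (1980). The optional sampling theorem for martingales indexed by directed sets. *Annals of Probability* 8.

Machado, J. A. F. and J. Mata (2005). Counterfactual decomposition of changes in wage distributions using quantile regression. *Journal of Applied Econometrics* 20.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Annals of Statistics* 24.

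Neocleous, T. and S. Portnoy (2008). On monotonicity of regression quantile functions. *Statistics and Probability Letters* 78.

Pan, X. and W.-X. Zhou (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Information and Inference* 10.

Peng, L. and Y. Huang (2008). Survival analysis with quantile regression models. *Journal of the American Statistical Association* 103.

Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. *Annals of Statistics* 14.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Welsh, A. H. (1989). On M-processes and M-estimation. *Annals of Statistics* 17.

Zuyev, S. (1999). Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability* 31.
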